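\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Bin}{\mathbb{B}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{When is Brownian motion the optimal adversary in online learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Freund proposed that Brownian motion is the min/max adversary in potential based online learning. His analysis assumes four positive derivatives, and it restricts the learner's loss to size $s^2$ when the actions' losses have size $s$. We remove both assumptions. First, for every convex potential, random walks that are coupled across the actions are min/max optimal in the limit of small steps. Second, independent walks are optimal only for exponential potentials. This holds even in Freund's restricted game, where we find the exact order of the gap. Third, once the potential is centered, independent Brownian motion is optimal in the limit for every convex potential, and it is exactly optimal under a sharp convexity condition. Finally, we characterize the objectives for which independent Brownian motion is optimal.
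\end{abstract}

\section{Introduction}

In decision-theoretic online learning (DTOL)~\cite{FS} a learner repeatedly spreads a unit of weight over a set of actions, and an adversary then gives each action a loss in $[-1,1]$. The regret $R$ to an action is the learner's total loss minus the action's. In Freund's potential game~\cite{F} the learner minimizes, and the adversary maximizes, the final \emph{score}: the average of $\phi(R)$ over the actions.

\begin{definition}[Potential]
A potential is a convex, nondecreasing, nonconstant function $\phi:\reals\to\reals$ that is bounded below and is $O(e^{A|x|})$ for some $A>0$. It is \emph{exponential} if $\phi(x)=a+be^{\eta x}$. We write $\phi\in\mathcal P^4$ if $\phi$ and its first four derivatives are continuous and strictly positive.
\end{definition}

For the \emph{integer time game}, which follows the rules of DTOL, Freund bounds the value between the scores of two random walks, with steps $\pm1$ and $\pm2$. He leaves the min/max strategies open. He then passes to a \emph{discrete time game}. There the adversary chooses step sizes $s$, and it must keep the learner's loss within $\pm s^2$. His main result states that for $\phi\in\mathcal P^4$ the optimal adversary moves the actions as independent Brownian motions.

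The restriction on the learner's loss is not a rule of DTOL. We study the game without it, and we assume no derivatives.

Brownian motion survives in the following form. For every potential there is an asymptotically optimal adversary under which each action performs a simple random walk. The walks of different actions are, however, coupled. This closes the gap in the integer time game as the number of iterations grows (Section~\ref{sec:integer}).

The coupling is needed. Unless the potential is exponential, the adversary can do strictly better than independent Brownian motion, even under Freund's restriction (Section~\ref{sec:discrete}). Thus his theorem on the limit of small equal steps is correct, but that limit is not in general the value of his discrete time game.

A single adversary is nevertheless optimal for all potentials if the score is centered (Section~\ref{sec:centered}). Apart from taking infima, centered scores are the only objectives for which this adversary is optimal (Section~\ref{sec:brownian}).

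\section{Related work}

The potential game descends from drifting games~\cite{S,LS}, for which Wang and Kohn~\cite{WK} give asymptotically optimal potentials. In a drifting game each displacement lies in a fixed set. In DTOL the range of the regret increments moves with the learner's loss, and our lower bounds exploit this.

For a fixed number of actions, the link between optimal adversaries and coupled random walks goes back to Cover~\cite{C} and to Gravin, Peres and Sivan~\cite{GPS}. Drenska and Kohn~\cite{DK} identify the scaling limit. Our Lemma~\ref{lem:finite} is a version of their result, proved with Krylov's smoothing~\cite{K} and a gradient strategy as in~\cite{KKW}. The new step in Section~\ref{sec:integer} is a reduction that makes the limit uniform in the number of actions.

Later work on Freund's potentials concerns second order bounds~\cite{FHPQW}. Negrea et al.~\cite{N} obtain quantile regret bounds that are optimal up to constant factors. Zhang and Ramdas~\cite{ZR} match Gaussian lower bounds up to lower order terms in online linear optimization. Gaussian limits are also classical for the dual problem of maximizing the variation of a scalar martingale~\cite{MZ,DM}.

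We borrow several notions from the theory of risk. Our required gain is the shortfall risk~\cite{FoS}, and our centered score is the optimized certainty equivalent~\cite{BT}. Our objectives are continuous versions of the consistent risk measures of~\cite{MW}. Concavity under mixtures is studied in~\cite{AS}. Normalizing weights by a shift is standard~\cite{AB,N}. The exact statement in Section~\ref{sec:centered} rests on an inequality of Pinelis~\cite{P}.

\section{Main Results}

Let $\T$ be the horizon, let $h$ be the largest step allowed, and let $B=\E\phi(\sqrt\T Z)$, where $Z$ is standard normal.

\begin{enumerate}
\item {\bf Optimality of coupled random walks} (Theorem~\ref{thm:coupled}). For every potential, with no restriction on the learner's loss, the values of the integer and discrete time games have a common limit. Coupled simple random walks attain it.

\item {\bf The gap to independent Brownian motion} (Theorems~\ref{thm:gap} and~\ref{thm:two}). The value equals $B$ if and only if $\phi$ is exponential. For every other potential, the value of Freund's restricted game is $B+\Theta(h)$. The limit is still $B$ if his bound $s^2$ is relaxed to $o(s)$, but not if it is relaxed to $\kappa s$ with $\kappa>0$ fixed. Without the restriction, his factor $2$ is the best constant valid for all potentials.

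\item {\bf One adversary for all centered potentials} (Theorem~\ref{thm:centered}). With no restriction, independent Brownian motion is optimal from every state as $h\to0$. It gives the exact value for every $h$ if $(\phi'')^{1/3}$ is convex, and this condition is sharp.

\item {\bf Characterization} (Theorem~\ref{thm:char}). Independent Brownian motion is optimal in the limit from every state if and only if the objective is concave in the distribution of the regrets.
\end{enumerate}

The first result is asymptotic and variational. We do not give a closed form for the best coupling, or the exact value of the integer time game of a given length.

\section{Preliminaries}

{\bf Divisibility:} The actions form a probability space $\Omega$, and $\av{\cdot}$ is the average over it. Other randomness is averaged with $\E$. As in~\cite{F}, the adversary may split actions. Formally, it replaces $\Omega$ by $\Omega\times[0,1]$, and the parts inherit their regret and weight. Our upper bounds therefore cover any finite set of actions.

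{\bf The game:} We use gains, the negatives of losses. The rules are in Figure~\ref{fig:game}. The \emph{state} $\Psi$ is the distribution of $R$. Initially $R=0$, unless another bounded initial state is given.

\begin{figure}[ht]
\framebox{\begin{minipage}{6.2in}
Parameters: a horizon $\T$ and a cap $h$. In each iteration:
\begin{enumerate}
\item The adversary announces a step $s\in(0,h]$, which uses $s^2$ units of time.
\item The learner chooses weights $p\ge0$ on $\Omega$ with $\av p=1$.
\item The adversary splits the actions and chooses gains $y:\Omega\to[-s,s]$.
\item The learner gains $\ell=\av{py}$, and $R$ becomes $R+y-\ell$.
\end{enumerate}
The adversary must use exactly $\T$ units of time in finitely many iterations.
\end{minipage}}
\caption{The unrestricted discrete time game}\label{fig:game}
\end{figure}

{\bf Values:} $V_h$ is the infimum of the bounds on the final score $\av{\phi(R)}$ that a learner can guarantee. We write $V_{h,\kappa}$ when the adversary must keep $|\ell|\le\kappa s$, and $V_h^F$ when it must keep $|\ell|\le s^2$. Thus $V_{h,1}=V_h$, and Freund's discrete time game has value $V_1^F$. We write $I_n$ for the unrestricted value when all steps equal $\sqrt{\T/n}$. This is the rescaled integer time game with $n$ iterations.

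{\bf Averages and convolutions:} We write $\Psi\odot f=\int f\,d\Psi$, and $\oplus$ denotes convolution. $\Bin(n,s)$ is the law of a sum of $n$ independent fair steps $\pm s$. We set $\phi_v(x)=\E\phi(x+\sqrt vZ)$, which is a potential and is nondecreasing in $v$. Every potential satisfies
\begin{equation}\label{eq:hinge}
\phi(x)=\inf\phi+\int(x-a)_+\,\phi''(da).
\end{equation}

{\bf Bias:} To play \emph{bias} $b:\Omega\to[-1,1]$ is to split each action into fractions $(1\pm b)/2$ with gains $\pm s$. The \emph{independent walk} always plays bias $0$. Against any learner, $n$ such steps turn $\Psi$ into $\Psi\oplus\Bin(n,s)$.

{\bf Exponential weights:} With any prior and any rate $\eta>0$, the weights $p\propto e^{\eta R}$ guarantee, by Hoeffding's lemma,
\begin{equation}\label{eq:hedge}
\av{e^{\eta R}}\le e^{\eta^2\T/2}.
\end{equation}

{\bf Gaussian comparison:} Put
\[
v(\tau)=\tau+3h^2+h^2\ln(1+\tau/h^2).
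\]
The next two lemmas are proved in the appendices.

\begin{lemma}\label{lem:step}
Let $\phi$ be a potential and $s\le h$. Let $\xi$ have mean zero and take values in an interval of length $2s$. For all $x$ and all $\tau\ge0$:
\begin{enumerate}
\item[(i)] $\E\phi_{v(\tau)}(x+\xi)\le\phi_{v(\tau+s^2)}(x)$.
\item[(ii)] If $\phi\in C^2$ and $(\phi'')^{1/3}$ is convex, then $\E\phi_\tau(x+\xi)\le\phi_{\tau+s^2}(x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:walk}
Let $X\sim\Bin(k,s)$ with $k\ge2$, $s\le1$ and $ks^2\in[\T/2,\T]$. Then
$|\E\phi(x+X)-\phi_{ks^2}(x)|\le Cs^2e^{A|x|}$, where $C$ depends only on $\phi$ and $\T$.
\end{lemma}

\section{Integer time game}\label{sec:integer}

\begin{definition}[Coupled random walk]
Let $s=\sqrt{\T/n}$. The adversary divides the actions into $N$ groups of equal mass. In iteration $i$ it chooses $\gamma_i\in\{\pm1\}^N$ as a function of its earlier coins. It then tosses a fair coin $\zeta_i=\pm1$ and gives the groups the gains $s\zeta_i\gamma_i$. We denote the vector of total gains by $W$.
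\end{definition}

Each coordinate performs a simple random walk, and the total gain of any learner has mean zero.

For $a>\inf\phi$ and $x\in\reals^N$, the \emph{required gain} $m_a(x)$ is the unique $m$ with $\frac1N\sum_j\phi(x_j-m)=a$. A learner ends with score at most $a$ exactly when its total gain is at least $m_a(W)$. So no learner can guarantee score $a$ if $\E m_a(W)>0$. Coupled walks therefore give the lower bound
\[
U_n=\sup_{N,W}\ \inf\{a>\inf\phi:\ \E m_a(W)\le0\}.
\]

\begin{theorem}\label{thm:coupled}
For every potential and horizon, $U_n\le I_n\le V_{\sqrt{\T/n}}$, and
\[
\lim_{n\to\infty}U_n=\lim_{n\to\infty}I_n=\lim_{h\to0}V_h .
\]
\end{theorem}

We first construct a learner for $N$ actions, and then remove the dependence on $N$.

\subsection{A strategy for $N$ actions}

\begin{lemma}\label{lem:finite}
Fix $N$, $a$ and $\epsilon>0$. If $h$ and $s=\sqrt{\T/n}$ are small enough, then with $N$ indivisible actions and cap $h$ the learner can guarantee
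$m_a(R)\le\max_W\E m_a(W)+\epsilon$.
The maximum is over coupled walks with $n$ steps and $N$ groups.
\end{lemma}

\begin{proof}
Let $\mathcal Sf(x)=\max_{\gamma\in\{\pm1\}^N}\frac12[f(x+s\gamma)+f(x-s\gamma)]$ and $F(\tau,\cdot)=\mathcal S^{\lfloor\tau/s^2\rfloor}m_a$. Then $F(\T,0)=\max_W\E m_a(W)$, and for every $\gamma$,
\begin{equation}\label{eq:super}
F(\tau+s^2,x)\ge\tfrac12[F(\tau,x+s\gamma)+F(\tau,x-s\gamma)].
\end{equation}
The function $m_a$ is convex, is nondecreasing in each coordinate, and satisfies $m_a(x+t\mathbf 1)=m_a(x)+t$. The operator $\mathcal S$ preserves these three properties. The last two make $F$ $1$-Lipschitz in the maximum norm. A walk of $k$ steps has expected norm at most $\sqrt{Nks^2}$, so
\[
|F(\tau,x)-F(\tau',x)|\le\sqrt{N(|\tau-\tau'|+s^2)}.
\]

Let $\tilde F(\tau,x)$ be the average of $F(\tau+t,x+z)$ over a smooth density for $(t,z)$ supported in $[0,\delta^2]\times[-\delta,\delta]^N$. It keeps the three properties and~\eqref{eq:super}, and
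\[
|\tilde F-F|\le\Delta:=\delta+\sqrt{N(\delta^2+s^2)}.
\]
Its derivatives of orders one to three are bounded in terms of $N$ and $\delta$, uniformly in $s\le1$. Expanding~\eqref{eq:super} gives
\[
\tfrac12\gamma^\top\nabla^2\tilde F\,\gamma\le\partial_\tau\tilde F+Cs,\qquad C=C(N,\delta).
\]
The left side is convex in $\gamma$, so this holds for all $\gamma\in[-1,1]^N$.

With time $\tau$ left, the learner plays the probability vector $\nabla\tilde F(\tau,R)$. For a step $s_i\le h\le1$, Taylor's theorem gives
\[
\tilde F(\tau-s_i^2,R+y-\ell\mathbf 1)=\tilde F(\tau-s_i^2,R+y)-\ell\le\tilde F(\tau,R)+C's_i^2(s+h).
\]
Summing, the final regrets satisfy $m_a(R)\le F(\T,0)+2\Delta+C'\T(s+h)$. Choose $\delta$ small, and then $s$ and $h$ small.
\end{proof}

\subsection{From $N$ actions to divisible actions}

\begin{proof}[Proof of Theorem~\ref{thm:coupled}]
The two inequalities follow from the definitions, and $V_h$ is monotone in $h$. It suffices to show that $\lim_hV_h\le a'$ whenever $a'>a>\liminf_nU_n$.

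{\bf A margin independent of $N$.} Every coupled walk has $\E\av{e^{A|W|}}\le2e^{A^2\T/2}$. So with probability at least $1/2$ we have $\av{e^{A|W|}}\le4e^{A^2\T/2}$. On this event, Jensen's inequality $\phi(\av W-m_a(W))\le a$ bounds $m_a(W)$ from below. Hence $m\mapsto\av{\phi(W-m)}$ is $K$-Lipschitz for $m\ge m_a(W)-1$, where $K$ depends only on $\phi,\T,a$. On the same event, therefore,
\[
m_{a'}(W)\le m_a(W)-4\epsilon,\qquad\text{where }4\epsilon=\min\{1,(a'-a)/K\}.
\]
Also $m_{a'}\le m_a$ everywhere. So for each of the infinitely many $n$ with $U_n<a$, every coupled walk has $\E m_{a'}(W)\le-2\epsilon$. By Lemma~\ref{lem:finite}, for every $N$ and all small enough $h$, some learner for $N$ actions guarantees
\begin{equation}\label{eq:sub}
\frac1N\sum_j\phi(R_j+\epsilon)\le a'.
\end{equation}

{\bf The strategy.} For each sample $S=(\omega_1,\dots,\omega_N)\in\Omega^N$, run a copy of this learner on the actions in $S$. Call its total gain $g_S$. Also run exponential weights on $\Omega$ with rate $2A$, and call its total gain $g_0$.

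Combine all these learners by exponential weights with rate $\eta=\epsilon/\T$. The prior gives mass $\beta$ to the last learner and spreads mass $1-\beta$ over the samples by the product measure. Choose $\beta>0$ so small that
\[
\pi:=1-e^{-\epsilon^2/(2\T)}/(1-\beta)>0 .
\]
The combination is a legal strategy. Indeed, if the copy $S$ has density $w(S)$ and plays $p^S$, the samples together put density $\sum_j\E_S[w(S)p^S_j\mid\omega_j=\omega]$ on the action $\omega$.

{\bf The analysis.} Fix any play, and let $g$ and $R$ be the total gain and the regrets of the combination. By~\eqref{eq:hedge},
\[
(1-\beta)\,\E_Se^{\eta(g_S-g)}+\beta e^{\eta(g_0-g)}\le e^{\eta^2\T/2}.
\]
The second term bounds $g_0-g$ from above. Together with~\eqref{eq:hedge} at rate $2A$, this bounds $\av{e^{2AR}}$. Hence $\av{\phi(R)^2}\le K'$, with $K'$ independent of $N$ and $h$.

By the first term and Markov's inequality, $g_S\le g+\epsilon$ for a set of samples of probability at least $\pi$. For these samples~\eqref{eq:sub} gives $\frac1N\sum_j\phi(R(\omega_j))\le a'$. This sample mean has expectation $\av{\phi(R)}$ and variance at most $K'/N$. Chebyshev's inequality yields
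\[
\av{\phi(R)}\le a'+\sqrt{K'/(N\pi)}.
\]
Let $h\to0$, and then $N\to\infty$.
\end{proof}

\section{Discrete time game}\label{sec:discrete}

We now compare the values with $B=\phi_\T(0)$, the score of independent Brownian motion.

\begin{theorem}\label{thm:gap}
If $\phi$ is exponential, then $V_{h,\kappa}=V_h^F=B$. For every other potential there are $c,C>0$, depending only on $\phi$ and $\T$, such that for all $h,\kappa\in(0,1]$,
\[
c\kappa\le V_{h,\kappa}-B\le C(\kappa+h)
\qquad\text{and}\qquad
ch\le V_h^F-B\le Ch .
\]
\end{theorem}

For example, $V_1^F>B$ for $e^x+e^{2x}\in\mathcal P^4$. The exponential case follows from~\eqref{eq:hedge} and the independent walk with $s\to0$. The next two subsections prove the rest.

\subsection{A strategy for the learner}

We use Freund's finite difference weights with a Gaussian potential. Let $\tau$ be the time left after the announced step $s$. Put $\sigma=(1+\kappa)s$ and $u=\phi_{(1+\kappa)^2v(\tau)}$, and play $p\propto u(R+\sigma)-u(R-\sigma)$.

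The increment $r=y-\ell$ satisfies $|r|\le\sigma$ and $\av{pr}=0$. Bounding $u$ by its chord gives
\[
\av{u(R+r)}\le\tfrac12\av{u(R+\sigma)+u(R-\sigma)}\le\av{\phi_{(1+\kappa)^2v(\tau+s^2)}(R)}.
\]
The second inequality is Lemma~\ref{lem:step}(i) for the potential $x\mapsto\phi((1+\kappa)x)$. By induction,
\begin{equation}\label{eq:upper}
V_{h,\kappa}\le\phi_{(1+\kappa)^2v(\T)}(0).
\end{equation}
The map $v\mapsto\phi_v(0)$ is smooth for $v>0$, and $v(\T)=\T+O(h)$. Since $V_h^F\le V_{h,h}$, both upper bounds follow.

\subsection{The adversary prefers correlated steps}

\begin{lemma}\label{lem:adv}
Let $\phi$ be a potential that is not exponential. There are $c,C,s_0>0$ with the following property. For all $\kappa\in(0,1]$ and $s=\sqrt{\T/n}\le s_0$, an adversary with constant step $s$ and $|\ell|\le\kappa s$ can force a score of at least $B+c\kappa-Cs^2$.
\end{lemma}

Letting $s\to0$ gives the first lower bound in Theorem~\ref{thm:gap}. For the second, take $\kappa=s\in[h'/2,h']$, where $h'=\min\{h,s_0,\sqrt\T,c/(2C)\}$.

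The idea is that the learner's weights cannot be close both to the slope and to the curvature of the potential.

\begin{proof}
Fix a learner. We describe a randomized adversary and bound its expected score from below.

{\bf One move.} Consider an iteration that ends at time $t\le\T/2$, and let $u=\phi_{\T-t}$. Then $u',u''>0$, and the derivatives of $u$ of order at most four are $O(e^{A|x|})$, uniformly in $t$. Define
\[
Z_1=\av{u'(R)},\quad Z_2=\av{u''(R)},\quad w=\frac{u'(R)}{Z_1},\quad q=\frac{u''(R)}{Z_2},
\]
\[
\Gamma(t,\Psi)=\min\{Z_1,Z_2\}\,\av{|w-q|}^2 .
\]
Let $p$ be the learner's weights. For $f\in\{w,q\}$ put
\[
d_f=\av{|f-p|}\le2,\qquad\chi_f=\operatorname{sign}(f-p),\qquad b_f=\tfrac12(\chi_f-\av{p\chi_f}).
\]
Then $|b_f|\le1$, $\av{pb_f}=0$ and $\av{fb_f}=d_f/2$. Let $\alpha=\kappa d_q/8$. The \emph{correlated move} tosses a fair coin $\zeta=\pm1$ and plays the bias
\[
b=\zeta\,(b_q/2-\alpha)+s\,b_w .
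\]
It is legal for $s\le1/4$, because $|b|\le1$ and $\ell=-\zeta\alpha s$.

Averaged over the coin and the split, the increment $r=y-\ell$ of a given action has first three moments
\[
s^2b_w,\qquad s^2(1+\alpha b_q-\alpha^2),\qquad s^4b_w(1+3\alpha^2).
\]
Also $u_{s^2}=u+\frac{s^2}2u''+O(s^4e^{A|x|})$. Write $\mathcal E=Cs^4\av{e^{A|R|}}$. Taylor's theorem gives
\begin{align}
\E\av{u(R+r)}-\av{u_{s^2}(R)}
&\ge\frac{s^2}2\Big[Z_1d_w+Z_2\,\alpha\Big(\frac{d_q}2-\alpha\Big)\Big]-\mathcal E\notag\\
&\ge\frac{\kappa s^2}{64}\big[Z_1d_w^2+Z_2d_q^2\big]-\mathcal E
\ \ge\ \frac{\kappa s^2}{128}\,\Gamma(t,\Psi)-\mathcal E.\label{eq:gain}
\end{align}
The last step uses $d_w+d_q\ge\av{|w-q|}$. For a move with bias $0$, the left side is at least $-\mathcal E$.

{\bf The strategy.} Use the correlated move in the iterations that start in $[\T/4,\T/4+\delta]$, and bias $0$ in all others. The constant $\delta\le\T/8$ is chosen below.

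The regret of a randomly chosen action has increments of size at most $2s$, whose conditional means have size at most $s^2$. By Hoeffding's lemma, $\E\av{e^{2A|R|}}\le C_0$ at all times. During the correlated phase, the expected Wasserstein-$1$ distance from $\Psi$ to $\Nor(0,\T/4)$ is at most $2\sqrt\delta+\delta+o(1)$ as $s\to0$. Both bounds are uniform in $\kappa$ and in the learner.

{\bf The gain is positive.} Let $\Gamma_0=\Gamma(\T/4,\Nor(0,\T/4))$. If $\Gamma_0=0$, then $u''/u'$ is constant for $u=\phi_{3\T/4}$, so $u$ is exponential. Gaussian convolution is injective on continuous functions of exponential growth, so $\phi$ would be exponential too. Hence $\Gamma_0>0$.

By uniform integrability, $\Gamma$ is continuous on $[0,\T/2]\times\{\Psi:\Psi\odot e^{2A|x|}\le4C_0\}$. Choose $\delta$ and $s_0$ small, and apply Markov's inequality to the two bounds above. In each correlated iteration we get $\Gamma\ge\Gamma_0/2$ with probability at least $1/2$.

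There are at least $\delta/(2s^2)$ correlated iterations. Let $t$ be the time at which the last one ends. Summing~\eqref{eq:gain} and the errors of the earlier moves gives
\[
\E\av{\phi_{\T-t}(R)}\ge B+c\kappa-Cs^2 .
\]
By Lemma~\ref{lem:walk}, the remaining independent walk loses only a further $O(s^2)$.
\end{proof}

\subsection{The factor two is sharp}

Let $\T=1$. By~\eqref{eq:upper}, the limit in Theorem~\ref{thm:coupled} is at most $\E\phi(2Z)$, in agreement with Freund's bound.

\begin{theorem}\label{thm:two}
For every $\sigma\in(0,2)$ there is a potential $\phi\in\mathcal P^4$ with $\lim_nI_n>\E\phi(\sigma Z)$.
\end{theorem}

\begin{proof}
Choose $\theta\in(0,1)$ with $2(1-\theta)>\sigma$. Then choose $\lambda>0$ with
\[
\theta e^{2\lambda^2(1-\theta)^2}>K:=e^{\lambda^2\sigma^2/2}+1 .
\]
For $\delta>0$ let $\phi(x)=e^{\eta x}/\eta+\delta e^{\lambda x}$, with $\eta>0$ so small that $\E\phi(\sigma Z)<1/\eta+\delta K$. If the theorem fails, then for every $\delta$ and all large $n$ some learner guarantees the score $1/\eta+\delta K$.

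Give the gains $s\zeta_i$ to a fixed fraction $\theta$ of the actions and $-s\zeta_i$ to the rest, using fair coins. Put $X=s\sum_i\zeta_i$ and $\bar R=\av R$. Then $\E\bar R=0$, and the first group has regret $\bar R+2(1-\theta)X$. Since $e^{\eta x}/\eta\ge1/\eta+x$, on every play
\[
\bar R+\delta\theta\,e^{\lambda(\bar R+2(1-\theta)X)}\le\delta K .
\]
Hence $\E|\bar R|\le2\delta K$ and $\theta\,\E e^{\lambda(\bar R+2(1-\theta)X)}\le K$. Let $\delta\to0$ and $n\to\infty$. Fatou's lemma gives $\theta e^{2\lambda^2(1-\theta)^2}\le K$, a contradiction.
\end{proof}

\section{Centered potential functions}\label{sec:centered}

\begin{definition}[Centered score]
A potential is \emph{steep} if $\lim_{x\to\infty}\phi(x)/x>1$. Its centered score is
\[
\Lambda_\phi(\Psi)=\min_{m\in\reals}\ \{m+\Psi\odot\phi(\cdot-m)\}.
\]
\end{definition}

Every potential has a steep multiple, and every potential in $\mathcal P^4$ is steep.

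The centered score still yields simultaneous regret bounds. Let $R_\epsilon$ be the regret to the top $\epsilon$-quantile, and let $\phi^*$ be the convex conjugate of $\phi$. If $\phi\ge0$, then $\av{\phi(R-m)}\ge\epsilon\phi(R_\epsilon-m)$. Therefore $R_\epsilon\le\Lambda_\phi(\Psi)+\epsilon\phi^*(1/\epsilon)$ for all $\epsilon$. For $\phi(x)=x_+/\epsilon$, the centered score is the mean regret to the best $\epsilon$ fraction of the actions.

Write $V_h(\rho;\Psi,\T)$ for the value of the unrestricted game that starts in state $\Psi$ and pays $\rho$ of the final state.

\begin{theorem}\label{thm:centered}
Let $\phi$ be a steep potential.
\begin{enumerate}
\item[(i)] For every bounded state $\Psi$ and all $\T,h>0$,
\[
\Lambda_\phi\big(\Psi\oplus\Nor(0,\T)\big)\le V_h(\Lambda_\phi;\Psi,\T)\le\Lambda_\phi\big(\Psi\oplus\Nor(0,v(\T))\big).
\]
\item[(ii)] If $\phi\in C^2$ and $(\phi'')^{1/3}$ is convex, the first inequality is always an equality.
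\item[(iii)] If $\phi\in\mathcal P^4$ and $(\phi'')^{1/3}$ is not convex, the first inequality is strict for some positive multiple of $\phi$, for $\Psi=\delta_0$ and all small $\T$.
\end{enumerate}
\end{theorem}

In $T$ iterations of DTOL the variance in the upper bound is $T+\ln(T+1)+3$. For the uncentered score, Theorem~\ref{thm:two} shows that $(4-o(1))T$ is needed. Part (ii) covers sums of exponentials and the powers $x_+^k$ with $k\ge5$.

The learner again uses finite differences, but normalizes them by a shift.

\begin{lemma}\label{lem:center}
Let $u$ be a steep potential. Suppose that $\E u(x+\xi)\le\tilde u(x)$ for all $x$ and all mean-zero $\xi$ with values in an interval of length $2s$. In any bounded state $\Psi$ there is an $m$ for which the weights
\[
p=\frac{u(R-m+s)-u(R-m-s)}{2s}
\]
satisfy $\av p=1$. With these weights, the next state $\Psi'$ satisfies $\Lambda_u(\Psi')\le\Lambda_{\tilde u}(\Psi)$.
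\end{lemma}

\begin{proof}
The function $H(z)=z+\av{u(R-z)}$ is convex and tends to $+\infty$ in both directions. So there is an $m$ with $H(m-s)=H(m+s)=:H^*$. This equation says exactly that $\av p=1$.

Evaluate $\Lambda_u(\Psi')$ at the center $m-\ell$, and bound $u$ by its chord:
\begin{align*}
\Lambda_u(\Psi')&\le m-\ell+\av{u(R-m+y)}\\
&\le m-\ell+\tfrac12\av{u(R-m+s)+u(R-m-s)}+\av{py}=H^*.
\end{align*}

It remains to show that $H^*\le z+\av{\tilde u(R-z)}$ for every $z$. If $|z-m|\le s$, take the mean-zero $\xi$ with $z-\xi\in\{m-s,m+s\}$. Otherwise take $\xi=0$, and note that $H^*\le H(z)$ by convexity. In both cases
$H^*\le\E H(z-\xi)\le z+\av{\tilde u(R-z)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centered}]
The independent walk reaches $\Psi\oplus\Bin(n,\sqrt{\T/n})$. As $n\to\infty$, the convex functions of $m$ that define its centered score converge pointwise to a coercive limit. Their minima therefore converge, which proves the lower bound.

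For the upper bounds, let $\tau$ be the time left after the announced step. Apply Lemma~\ref{lem:center} with $u=\phi_{v(\tau)}$ and $\tilde u=\phi_{v(\tau+s^2)}$ for (i), and with $u=\phi_\tau$ and $\tilde u=\phi_{\tau+s^2}$ for (ii). Lemma~\ref{lem:step} supplies the hypothesis. Both claims follow by induction, because $\phi\le\phi_v$ and $\Lambda_{\phi_v}(\Psi)=\Lambda_\phi(\Psi\oplus\Nor(0,v))$.

For (iii), there is a point $x_0$ where $2(\phi''')^2>3\phi''\phi''''$. Scale $\phi$ so that $\phi'(x_0)=1$. Let $\T=s^2$, and let the adversary make one move with the constant bias $bs$, where $b=-\phi'''(x_0)/(3\phi''(x_0))$.

Whatever the learner does, the resulting regret $\xi$ has mean zero. Its next three moments are $s^2-b^2s^4$, $-2bs^4+o(s^4)$ and $s^4+o(s^4)$. The minimizing center $m$ satisfies $\E\phi'(\xi-m)=1$, so $|m+x_0|\le2s$. By Taylor's theorem,
\[
\E\phi(\xi-m)-\phi_{s^2}(-m)=s^4\Big[\frac{(\phi''')^2}{18\phi''}-\frac{\phi''''}{12}\Big](x_0)+o(s^4).
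\]
This is positive for small $s$. So the centered score exceeds $m+\phi_{s^2}(-m)\ge\Lambda_\phi(\Nor(0,s^2))$.
\end{proof}

\section{Brownian motion and concave objectives}\label{sec:brownian}

Fix $A>0$, and let $\mathcal C$ be the space of continuous functions that are $O(e^{A|x|})$. Let $\mathcal M$ be the set of distributions with $\Psi\odot e^{A|x|}<\infty$. Give it the weakest topology in which $\Psi\mapsto\Psi\odot f$ is continuous for every $f\in\mathcal C$.

\begin{definition}[Objective]
An objective is a continuous function $\rho:\mathcal M\to\reals$ with two properties:
\begin{itemize}
\item $\rho(\Psi\oplus t)=\rho(\Psi)+t$ for every constant $t$;
\item $\rho(\mathrm{law}\,X)\le\rho(\mathrm{law}\,X')$ whenever $\E[X'\mid X]\ge X$.
\end{itemize}
\end{definition}

Centered scores of potentials in $\mathcal C$ are objectives. So is the required gain $m_a$, viewed as a function of the distribution, which encodes the uncentered score.

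\begin{theorem}\label{thm:char}
For an objective $\rho$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\lim_{h\to0}V_h(\rho;\Psi,\T)=\rho(\Psi\oplus\Nor(0,\T))$ for every bounded state $\Psi$ and every $\T>0$.
\item[(b)] $\rho$ is concave under mixtures of distributions.
\item[(c)] $\rho=\inf_{\phi\in\mathcal F}\Lambda_\phi$ for some family $\mathcal F\subset\mathcal C$ of steep potentials.
\end{enumerate}
When they hold, the bounds of Theorem~\ref{thm:centered}(i) hold for $\rho$.
\end{theorem}

\begin{proof}
{\bf (c) implies (a).} Since $\rho\le\Lambda_\phi$, the upper bound of Theorem~\ref{thm:centered}(i) for any $\phi\in\mathcal F$ also bounds $V_h(\rho;\Psi,\T)$. Take the infimum over $\phi$. The independent walk and continuity give the lower bound. Finally, $v(\T)\to\T$ as $h\to0$.

{\bf (b) implies (c).} The set $\mathcal M$ is closed and convex in the space of signed measures paired with $\mathcal C$. By the Hahn--Banach theorem, $\rho$ is the infimum of its continuous affine majorants. Each has the form $\Psi\mapsto\Psi\odot f$ with $f\in\mathcal C$. For such an $f$ define
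\[
\check f(x)=\inf\{\pi\odot f:\ \pi\text{ is a finitely supported distribution with mean at least }x\}.
\]
This function is convex and nondecreasing. Since $f(x)\ge\rho(\delta_x)=x+\rho(\delta_0)$, we have $x+\rho(\delta_0)\le\check f(x)\le f(x)$. In particular $\check f\in\mathcal C$.

In a finitely supported $\Psi$, replace each atom $x$ by a nearly optimal $\pi$. This does not decrease $\rho$, so $\rho(\Psi)\le\Psi\odot\check f$. By density the same holds on all of $\mathcal M$.

The functions $\max\{\check f,-k\}+x_+/k$ are steep potentials above $\check f$, and their averages converge to those of $\check f$ as $k\to\infty$. Hence $\rho(\Psi)=\inf_{\phi\in\mathcal F}\Psi\odot\phi$ for a family $\mathcal F$ of steep potentials. For $\phi\in\mathcal F$ and every $m$,
\[
\rho(\Psi)=m+\rho(\Psi\oplus(-m))\le m+\Psi\odot\phi(\cdot-m).
\]
So $\rho(\Psi)\le\Lambda_\phi(\Psi)\le\Psi\odot\phi$, which gives (c).

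{\bf (a) implies (b).} We construct an adversary that makes the mixing proportion of two distributions perform a random walk.

Let $L$ be a positive integer. Let $f_0,f_1$ be probability densities that vanish outside $[-L,L)$ and are positive and constant on each cell of a dyadic grid in it. Put $D=f_1-f_0$, and let $\Psi_\theta$ have density $f_\theta=f_0+\theta D$. Fix $\sigma>0$ with $2\sigma L\|D\|_\infty\le\min\{f_0,f_1\}$ on $[-L,L)$.

Let $\T$ be a power of $1/4$. Let $s$ be a power of $1/2$, so small that $2s$ divides the cell length and $n=\T/s^2$ is an integer. Define
\[
Mf(x)=\tfrac12[f(x-s)+f(x+s)],\qquad J(x)=-\sum_{k\ge0}D(x-(2k+1)s).
\]
Then $J(x-s)-J(x+s)=D(x)$. Since $D$ sums to zero on every coset of $2s\mathbb Z$, the function $J$ vanishes outside $[-L+s,L-s)$. Also $|J|\le L\|D\|_\infty/s$. Hence $2\sigma s|MJ|\le f_\theta$ for every $\theta\in[0,1]$, and so
\[
2\sigma s\,|M^{i+1}J|\le M^if_\theta\qquad(i\ge0).
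\]

Let $G$ be an action's initial regret plus its total gain. Suppose that $G$ has density $M^if_\theta$ after $i$ iterations. The adversary tosses a fair coin $\zeta$ and plays the bias
\[
b=2\zeta\sigma s\,\frac{M^{i+1}J(G)}{M^if_\theta(G)}\in[-1,1].
\]
A move with bias $b$ turns a density $f$ into $Mf(x)+\frac12[(bf)(x-s)-(bf)(x+s)]$. So the new density is exactly $M^{i+1}f_{\theta+\zeta\sigma s}$. Playing bias $0$ instead leaves $\theta$ unchanged. In either case the learner's gain has mean zero. Therefore, for $s\le h$,
\begin{equation}\label{eq:mix}
V_h(\rho;\Psi_{\theta_0},\T)\ge\E\,\rho\big(\Psi_{\theta_n}\oplus\Bin(n,s)\big)
\end{equation}
for any stopped symmetric walk $\theta_i$ in $[0,1]$ with steps $\pm\sigma s$.

Let $F(\theta)=\rho(\Psi_\theta\oplus\Nor(0,\T))$. By continuity, $\rho(\Psi_\theta\oplus\Bin(n,s))\to F(\theta)$ uniformly in $\theta$ as $s\to0$.

Suppose that $F$ is not concave. Then on some interval $[\theta_-,\theta_+]$ the difference between $F$ and its chord has a negative minimum, at an interior point $\theta_0$. Start the walk at $\theta_0$, and stop it when it is within $\sigma s$ of an endpoint. Then $\E\theta_n=\theta_0$. By the central limit theorem, the probability of stopping stays bounded away from zero as $s\to0$. At the stopping points the difference tends to zero, so $\liminf_{s\to0}\E F(\theta_n)>F(\theta_0)$. With~\eqref{eq:mix}, this contradicts (a).

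So $F$ is concave. Letting $\T\to0$ shows that $\rho$ is concave on the segment from $\Psi_0$ to $\Psi_1$. Such pairs are dense in $\mathcal M\times\mathcal M$, and (b) follows.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:step}}

For a mean-zero variable $X$, put $k_X(y)=\E(X-y)_+-(-y)_+\ge0$. For convex $f\in C^2$, Taylor's formula gives
\begin{equation}\label{eq:kernel}
\E f(X)=f(0)+\int k_X(y)f''(y)\,dy .
\end{equation}

{\bf Part (i).} Scale so that $h=1$. Let $v=v(\tau)$, and define $\sigma\ge s$ by $1/\sigma^2+1/v=1/s^2$. Then
\[
\sigma^2=s^2+\frac{s^4}{v-s^2}\le s^2+\frac{s^2}{\tau+2}\le v(\tau+s^2)-v(\tau).
\]
So it suffices to prove $\E\phi_v(x+\xi)\le\E\phi_v(x+\sigma Z)$. By~\eqref{eq:hinge} we may take $\phi(x)=x_+$. Then $\phi_v''(x+y)$ is proportional to $e^{\lambda y-y^2/(2v)}$, where $\lambda=-x/v$. The formula
\[
k_{\sigma Z}(y)=\frac{\sigma}{\sqrt{2\pi}}\,e^{-y^2/(2\sigma^2)}\int_0^\infty re^{-r|y|/\sigma-r^2/2}\,dr
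\]
shows that $k_{\sigma Z}(y)e^{-y^2/(2v)}\ge k_{sZ}(y)$. Therefore
\[
\int k_\xi\,e^{\lambda y-y^2/(2v)}\,dy\le\int k_\xi\,e^{\lambda y}\,dy\le\int k_{sZ}\,e^{\lambda y}\,dy\le\int k_{\sigma Z}\,e^{\lambda y-y^2/(2v)}\,dy .
\]
The middle inequality is Hoeffding's lemma, $\E e^{\lambda\xi}\le\E e^{\lambda sZ}$, rewritten by~\eqref{eq:kernel}. For $\lambda=0$ it follows by continuity. A second use of~\eqref{eq:kernel} finishes the proof.

{\bf Part (ii).} We use the case of a single increment in~\cite[Theorem 2.1]{P}: if $\xi$ has mean zero and takes values in an interval of length $2s$, then
\begin{equation}\label{eq:pinelis}
\E(\xi-t)_+^5\le\E(sZ-t)_+^5\qquad\text{for all real }t .
\end{equation}

It suffices to treat $\tau=0$, since we can then average over $x$. By convexity we may assume that $\xi$ takes only the two endpoint values of its interval. The function $K=k_{sZ}-k_\xi$ is positive outside that interval and convex on it. So $\{K<0\}$ is either empty, in which case~\eqref{eq:kernel} proves the claim, or an interval $(y_1,y_2)$.

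Let $\psi(y)=\phi''(x+y)^{1/3}$, and let $L$ be the affine function that agrees with $\psi$ at $y_1$ and $y_2$. Then $0\le\psi\le L$ between these points, and $\psi\ge L_+$ elsewhere. Hence
\[
\int K\psi^3\,dy\ge\int KL_+^3\,dy .
\]
The function $L_+^3$ is a nonnegative multiple of the second derivative of $(y-t)_+^5$, of $(-y-t)_+^5$, or of $y^2$. So the right side is nonnegative, by~\eqref{eq:pinelis} for $\pm\xi$ or by $\E\xi^2\le s^2$. Now apply~\eqref{eq:kernel}. \qed

\section{Proof of Lemma~\ref{lem:walk}}

Let $\tau=ks^2$, $A'=A+1$ and $z=A'+i\theta$. From $x_+=\frac1{2\pi}\int e^{zx}z^{-2}\,d\theta$ we get
\[
\big|\E(X-a)_+-\E(\sqrt\tau Z-a)_+\big|\le\frac{e^{-A'a}}{2\pi}\int\frac{|\cosh(sz)^k-e^{\tau z^2/2}|}{|z|^2}\,d\theta .
\]
We show that the integral is $O(s^2)$. Note that $|\cosh(sz)|^2=\sinh^2(sA')+\cos^2(s\theta)$.

For $|\theta|\le\pi/(2s)$, both $\cosh(sz)$ and $e^{s^2z^2/2}$ have modulus at most $e^{Cs^2-cs^2\theta^2}$, and they differ by $O(s^4|z|^4)$. Their $k$th powers therefore differ by $O(s^2|z|^4e^{-c'\theta^2})$. This range contributes $O(s^2)$.

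Outside this range we bound the two terms separately. The Gaussian term contributes $O(s^2)$, because $|z|^{-2}=O(s^2)$ there. The function $|\cosh(sz)|^k$ has period $\pi/s$ in $\theta$, and its integral over a period is $O(1)$. On the period centered at $j\pi/s$, with $j\ne0$, we have $|z|^{-2}=O(s^2/j^2)$. Summing over $j$ again gives $O(s^2)$.

Both variables are symmetric, so the difference above is even in $a$. It is thus $O(s^2e^{-A'|a|})$. The measure $\phi''$ gives mass $O(e^{A|j|})$ to $[j,j+1]$, and integrating in~\eqref{eq:hinge} proves the lemma. \qed

\end{document}
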